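# Smoothed monotonic regression in expected linear time for polynomially large penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** Smoothed Monotonic Regression (SMR) adds a quadratic penalty on successive differences to the classical monotonic least squares problem. For $n$ linearly ordered observations, the classical problem is solved in $O(n)$ operations. The active-set algorithm of Burdakov and Sysoev for the SMR has complexity $O(n^2)$, and dynamic programming gives $O(n\log n)$. We present a randomized algorithm that finds the exact SMR solution in $O(n)$ expected arithmetic operations, for arbitrary responses. It requires that the weights $w_i$ have polynomially bounded ratios and that the penalties $\mu_i$ satisfy $(\sum w_i)(\sum 1/\mu_i)\le n^{2-\delta}$ for a fixed $\delta>0$. For unit weights, it suffices that $\mu_i\ge n^\delta$. We also prove that reporting the last fitted value for every prefix of the data takes $\Omega(n\log n)$ operations, for any positive weights and penalties.

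**Keywords:** Monotonic regression, quadratic penalty, linear complexity, randomized algorithm, prune and search.

## 1 Introduction

Monotonic Regression (MR) fits a non-decreasing sequence to responses $a_1,\dots,a_n$ observed at points $t_1<\dots<t_n$ [12]. The pool-adjacent-violators (PAV) algorithm [2] computes the fit in $O(n)$ operations. To remove the jumps of this fit, Burdakov and Sysoev [4, 13] studied the SMR problem

$$\min_{x\in R^n}\ \sum_{i=1}^n w_i(x_i-a_i)^2+\sum_{i=1}^{n-1}\mu_i(x_{i+1}-x_i)^2\qquad\text{s.t.}\quad x_1\le\dots\le x_n. \tag{1}$$

Here all $w_i$ and $\mu_i$ are taken to be positive. Their SPAV algorithm has worst-case complexity $O(n^2)$, although its observed running time was close to linear. This raises the question of whether smoothing can be had at the linear cost of the PAV algorithm.

Linear-time algorithms are known when the differences are penalized by absolute values or positive parts [9, 10, 15]. Dynamic programming then creates and deletes breakpoints only at the ends of a list. A quadratic penalty preserves the old breakpoints, and each new one must be located among them. Agarwal, Phillips and Sadri [1] met the same difficulty in Lipschitz isotonic regression and obtained the bound $O(n\log n)$. Their method applies to (1), see Lemma 2, and we know of no better published bound.

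We prove that (1) can be solved exactly in $O(n)$ expected operations, for every $a\in R^n$, provided that

$$\sum_{i=1}^n w_i\le n^C\min_i w_i\qquad\text{and}\qquad \kappa:=\Big(\sum_{i=1}^n w_i\Big)\Big(\sum_{i=1}^{n-1}\frac1{\mu_i}\Big)\le n^{2-\delta} \tag{2}$$

for fixed $C,\delta>0$. The experiments in [4] use unit weights and $\mu_i=\mu/(t_{i+1}-t_i)^2$. If the points lie in an interval of length $T$, then $\kappa\le nT^2/\mu$. For fixed $\mu$ and $T$, condition (2) therefore holds for all large $n$, however the points are placed. Unit weights with bounded penalties $\mu_i$ are not covered.

We count exact additions, subtractions, multiplications, divisions and comparisons of real numbers, operations on indexes, and draws of random indexes. Real numbers are never rounded to integers. No bound on their bit length is claimed. The constants depend on $C$ and $\delta$ and are very large, so the result concerns complexity rather than practical computation.

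The algorithm determines the status of the constraints and removes them, as in prune and search [11]. It proceeds through decreasing scales and skips the empty ones, as strongly polynomial flow algorithms do [14]. There can be about $n$ relevant scales, and they must not be sorted. We therefore let parts of the chain run ahead by a limited amount, under randomly guessed boundary conditions. This is similar in spirit to the controlled errors of the soft heap [5]. We also use persistent trees [6], sampling at geometrically spaced ranks [7], and the standard Whitney decomposition and linear finite elements.

Section 2 rewrites the optimality conditions and divides the chain into cells. Sections 3 and 4 treat a single cell. The complete algorithm is presented in section 5 and analyzed in section 6. Section 7 contains the lower bound for prefixes, and section 8 lists what remains open.

## 2 Optimality conditions

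Divide the objective function by $\sum w_i$. Then $\sum w_i=1$ and $w_i\ge n^{-C}$, and the numbers $c_i=1/\mu_i$ sum to $\kappa$. Place *node* $i$ at $s_i=w_1+\dots+w_i$, with $s_0=0$. We identify a vector $z$ with its piecewise linear interpolant. The jump of its slope at node $i$ is denoted by $Jz_i$, and $\|\cdot\|$ is the maximum norm on the interval under consideration.

Put $z_i=\sum_{j\le i}w_j(x_j-a_j)$. Summing the stationarity conditions of (1) gives $z_n=0$ and $z_i=\mu_i(x_{i+1}-x_i)-\lambda_i/2$, where $\lambda_i$ is the multiplier of constraint $i$. Feasibility and complementarity amount to $x_{i+1}-x_i=c_iz_i^+$. Thus (1) is equivalent to

$$Jz_i=f_i(z_i):=c_iz_i^++a_i-a_{i+1}\quad(0<i<n),\qquad z_0=z_n=0. \tag{3}$$

Its solution $z^*$ yields $x_i^*=a_i+(z_i^*-z_{i-1}^*)/w_i$.

Once the sign of $z_i^*$ is known, we may *close* node $i$ by replacing $z_i^+$ in $f_i$ with $z_i$ or $0$. This does not change the solution. The other nodes are *open*.

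The *state* at a node consists of the value there and the slope on its left. Equation (3) maps each state bijectively to the next one. A run of closed nodes acts as one affine map and is stored in this form. A *trajectory* on a run of nodes is a solution of this recursion with an arbitrary initial state.

**Lemma 1** *Let $u$ and $v$ be piecewise linear functions with common nodes on an interval of length at most one, and let the $f_i$ be any non-decreasing functions. Suppose that $|u-v|\le\eta$ at both ends and that, at the interior nodes,*

$$Jv_i=f_i(v_i),\qquad f_i(u_i-\eta)-r_i\le Ju_i\le f_i(u_i+\eta)+r_i,\qquad r_i\ge0.$$

*Then $\|u-v\|\le\eta+\sum r_i$.*

*Proof.* Let $g$ vanish at the ends and satisfy $Jg_i=-r_i$. Then $0\le g\le\sum r_i$. On a component of the set $\{u-v-g>\eta\}$, the function $u-v-g$ is convex. It equals $\eta$ at the ends of that component, which is impossible. The other sign is treated symmetrically. ∎

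In particular, the difference of two trajectories attains its largest modulus at an end. We call this the *maximum principle*. Prescribed values at two nodes determine exactly one trajectory. Between these nodes it minimizes a coercive convex function, and the recursion extends it outwards.

The next lemma adapts the method of [1].

**Lemma 2** *A system $Jv_i=f_i(v_i)$ with prescribed end values can be solved in $O(m\log m)$ operations if the $f_i$ are continuous, non-decreasing and piecewise linear, with $m$ pieces in total.*

*Proof.* At each node, the states compatible with the left end value form an increasing polygonal curve. Store its vertices in a balanced search tree, with deferred affine maps attached to subtrees. To pass to the next node, insert a vertex for each breakpoint of $f_i$, and apply an affine map to the range corresponding to each piece. Each operation costs $O(\log m)$. The right end value selects a point on the last curve, and the backward recursion recovers $v$. ∎

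From now on $n$ is large, and

$$\ell=\lfloor(\delta/40)\log_2n\rfloor,\qquad K=2^\ell,\qquad \varepsilon=K^{-2}.$$

The symbol $o(\cdot)$ refers to $n\to\infty$, uniformly over the data satisfying (2).

Call a half-open dyadic interval $I\subseteq[0,1)$ *weak* if $|I|\sum_{s_i\in I}c_i\le\varepsilon$. A *cell* is the set of nodes $0<i<n$ in a maximal weak interval, if this set is nonempty. At most $\min\{2^j,\kappa2^{-j}/\varepsilon\}$ dyadic intervals of length $2^{-j}$ are not weak. Summing over $j$, we find that the number of cells is

$$R=O(1+\sqrt{\kappa/\varepsilon})=O(Kn^{1-\delta/2}). \tag{4}$$

Prefix sums and binary searches find them in $O(n)$ operations.

In a cell whose dyadic interval has length $h$, we measure a difference of states by $|u|+h|u'|$, and we write $\|u\|_h=\|u\|+h\|u'\|$.

**Lemma 3** *Suppose that $|Ju_i|\le c_i(|u_i|+\rho)$ on a run of nodes in a cell. If one state of $u$ has size at most $e$, then $\|u\|_h=O(e+\varepsilon\rho)$. If $|u|\le e$ at two nodes, then $\|u\|_h=O(n^Ce+\varepsilon\rho)$.*

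*Proof.* The total variation of $u'$ is at most $V=\varepsilon(\|u\|+\rho)/h$. Hence $\|u'\|\le e/h+V$ in the first case, and $\|u'\|\le2n^Ce+V$ in the second. In both cases $\|u\|\le e+h\|u'\|$. It remains to absorb the term $\varepsilon\|u\|$. ∎

## 3 Algorithm for one cell

The *cell problem* is to find the trajectory $z^\circ$ on a cell with prescribed values at two items. The *items* are the open nodes and the two end nodes. The functions $f_i$ at the end nodes do not affect the values of $z^\circ$, so we regard these nodes as open. Let $m\ge2$ be the number of items.

The items are the leaves of an ordered tree. A vertex of height $k\ge1$ has $d_k=2^{k^2}$ children, except that the last vertex of a level may have fewer. Put $N_k=d_1\cdots d_k$. The root has the least height $H\ge2$ with $N_H\ge m$, so $H=O(\log^{1/3}n)$. Define

$$Q_k=2^{\lfloor\ell/(4k^2)\rfloor},\qquad P_0=20,\qquad P_k=Q_k^2P_{k-1}.$$

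For $1\le k\le H$, we have

$$P_k\le20K,\qquad H/Q_k=o(1),\qquad \log n=O(k^2\log Q_k). \tag{5}$$

Each vertex of height $1\le k<H$ receives a fixed uniform random *sample* of $d_k^5$ of its items, or all of them if it has fewer.

**Records.** A record at a leaf is a label: $+$, $-$ or *undecided*. A record at an inner vertex contains a *base*, which is a list of records, one for each child, and a flag *exhausted*. It may also contain a *guess*. A guess consists of a second list of child records, two items called *pins*, a number $\eta\ge0$, values for the first and last items of the vertex, and a suspended computation.

Initially all labels are undecided, no flags are set, and there are no guesses. Records are never overwritten. A new record shares its unchanged parts with the old one.

The labels reached by following bases only are *firm*. Following instead the list of the guess, wherever there is one, we reach the *visible* labels and guesses. The *model* of a record is the affine recursion obtained by replacing $z_i^+$ with $z_i$ at visible labels $+$, and with $0$ at the other items.

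A *mark* is a pair $(i,b)$ of an item and a value. Every visible undecided item and every pin of a visible guess gives a mark $(i,0)$. Every visible guess also gives two *end marks*, formed from its two stored values. Put

$$\operatorname{dev}(z)=\max\{|z_i-b|:\ (i,b)\text{ is a mark}\},$$

with value zero if there are no marks. These definitions apply to lists as well.

Each record supplies, in constant time, a number $\operatorname{est}(y)$ for a model trajectory $y$ given by its initial state. At height $k$ it satisfies

$$\operatorname{dev}(y)\le\operatorname{est}(y)\le(2k+1)\operatorname{dev}(y). \tag{6}$$

At a leaf, or if there are no marks, we take $\operatorname{est}=\operatorname{dev}$. Otherwise, choose a leftmost and a rightmost mark, taking the same mark twice if only one item is marked. Let $g$ be a model trajectory through them. Let $\omega$ be the maximum of the estimates for $g$ in the visible child records and of the deviations of $g$ from the marks of the record's own guess. Define $\operatorname{est}(y)$ as $\omega$ plus the larger deviation of $y$ from the two chosen marks.

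The maximum principle gives the first inequality in (6). It also gives $\operatorname{dev}(g)\le2\operatorname{dev}(y)$ for all model trajectories $y$. Since $\omega$ exceeds the largest $\omega$ of a child by at most $\operatorname{dev}(g)$, induction yields $\omega\le2k\operatorname{dev}(y)$. This proves (6). A record, including the affine maps needed for these evaluations, is formed from its children in $O(d_k)$ operations.

**The procedures.** The operation SWEEP$(L,\sigma,\theta)$ applies Algorithm 2, with *threshold* $\theta$, to the records of a list $L$ from left to right. The first record receives the state $\sigma$. Each later one receives the state propagated through the models of the records just returned.

**Algorithm 1.** ITERATE, at a vertex of height $k$

> **input** a list $L$ and prescribed values at two items
> **repeat** (each repetition is a *round*)
> &emsp; find the model trajectory $\hat y$ of $L$ with the prescribed values
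> &emsp; set $\rho\leftarrow$ the largest $\operatorname{est}(\hat y)$ among the records of $L$
> &emsp; set $\theta\leftarrow\rho/(Q_kP_{k-1})$
> &emsp; **if** $\rho=0$ **then return** $\hat y$
> &emsp; set $L\leftarrow$ SWEEP$(L,\text{ initial state of }\hat y,\ \theta)$

**Algorithm 2.** CLEAN, at a vertex of height $k$

> **input** a record, a state $\sigma$ and a threshold $\theta>0$; the updated record is returned
> 1. Let $y$ be the model trajectory from $\sigma$. If $\operatorname{est}(y)\le\theta P_k$, return.
> 2. At a leaf, take the sign of $y$ as the label and return.
> 3. If there is a guess, *accept* it when $\theta\le\eta/10$ and $y$ is within $\eta/10$ of both its end marks. In that case, resume a copy of its computation until the current round ends, and make the resulting list the base. Otherwise *reject* it. In either case, remove the guess.
> 4. Replace the base by SWEEP$(\text{base},\sigma,\theta)$ and recompute $y$. If the record is exhausted, return.
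> 5. Look for sampled items $p\ne q$ such that the model trajectory vanishing at $p,q$ is within $\theta$ of $y$ at the first and last items. If there are none, set the flag and return.
> 6. Start ITERATE on the base, with zero values at $p,q$. Run it for $B_k$ steps, or until it returns, and suspend it. Store a guess with pins $p,q$. Its list is the one with which the current round began. Its $\eta$ is that round's $\theta$, and its end values are those of that round's $\hat y$.

Here $B_k=Ad_k^{12}$ for a sufficiently large constant $A$. If necessary, line 6 computes the last round's $\hat y$ and $\theta$ separately.

Steps of nested computations count towards all enclosing budgets. This requires only one step counter, with each stack frame keeping the earliest enclosing deadline. Suspension and resumption copy the stack and adjust its deadlines. They take $O(kd_k)$ operations and are not interrupted.

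The cell problem is solved by running ITERATE at the root.

## 4 Analysis of the cell algorithm

Every call of CLEAN arises, through nested sweeps, from a round of one run of ITERATE. The *target* of the call and of the round is the exact trajectory with the values prescribed in that run. A call that reaches line 3 is a *visit*. For a pair of items of a vertex, $Y$ denotes the exact trajectory on that vertex which vanishes at both.

**Lemma 4** *ITERATE can return only its target. A call at height $k$ with target $z$ and threshold $\theta$ has the following properties.*

*(a) On entry and on return, every firm label $\pm$ is the sign of $z_i$, and $|z_i|\ge10\theta$ there.*

*(b) On return, $\operatorname{dev}(z)\le2\theta P_k$. For a visit, $\operatorname{dev}(z)\ge\theta P_k/(4k)$ on entry and $\operatorname{dev}(z)\le3\theta P_{k-1}$ on return.*

*(c) The pins of an accepted guess satisfy $\|Y-z\|\le\eta/5$. Those of a rejected guess satisfy $\|Y-z\|\ge0.9\theta$.*

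*(d) A pair passes the test in line 5 if $\|Y-z\|\le\theta/2$, and only if $\|Y-z\|\le2\theta$.*

*Proof.* We use induction along the computation and include the following property of every guess.

(G) The firm labels $\pm$ of its list have the signs of $Y$, with $|Y_i|\ge10\eta$. Its end marks are within $O(\eta/K)$ of $Y$, and $\operatorname{dev}(Y)\le2\eta P_k/Q_k$.

First we compare the model with the exact recursion. Let a trajectory $z$ agree with the firm labels. If a visible label $\pm$ is wrong for $z_i$, then it is firm in the list of some visible guess. By (G) and the maximum principle, $z$ is within $\operatorname{dev}(z)+\eta$ of that guess's $Y$. Hence $|z_i|\le\operatorname{dev}(z)$. The same bound holds at undecided items. Thus the model and $f_i$ differ at $z_i$ by at most $c_i\operatorname{dev}(z)$, and their difference is a $c_i$-Lipschitz function.

Lemma 3 now gives two estimates. If a model trajectory $y$ starts within $e$ of the state of $z$, then

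$$\|y-z\|_h=O(e+\varepsilon\operatorname{dev}(z)). \tag{7}$$

If a model trajectory $\hat y$ and an exact trajectory $z'$ coincide at two items, then

$$\|\hat y-z'\|_h=O(\varepsilon)\,(\operatorname{dev}(z)+\|z'-z\|). \tag{8}$$

Consider a round with target $z$. By (6) and (8),

$$\operatorname{dev}(z)\le2\rho,\qquad \rho\le2k\operatorname{dev}(z),\qquad \|\hat y-z\|_h=O(\varepsilon\rho)=O(\theta/K). \tag{9}$$

So $\rho=0$ implies $\hat y=z$. Otherwise, (b) gives $\operatorname{dev}(z)\le2\rho/Q_k$ after the sweep. By (5), the deviation and the threshold decrease from round to round, which preserves (a).

The state handed to any call in this round is obtained from the initial state of $\hat y$ by propagation through already cleaned records. All of them have $\operatorname{dev}(z)\le40K\theta$. Applying (7) once to their concatenation shows that this state has error $O(\theta/K)$. Consequently, in the call,

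$$\|y-z\|=O(\theta/K+\varepsilon\operatorname{dev}(z)). \tag{10}$$

Together with (6), this proves the claims for a return in line 1 or 2, and the lower bound in (b).

In line 3, put $D=\|Y-z\|$. By (G), $\operatorname{dev}(z)\le D+40K\eta$. By (10) and the maximum principle, the larger deviation of $y$ from the two end marks is $D+o(\theta+\eta+D)$. Acceptance therefore implies $D\le\eta/5$. The resumed round has threshold $\eta$, so its firm labels have margin $10\eta$ for $Y$. They retain a margin of at least $10\theta$ for $z$.

If the guess is rejected and $\theta\le\eta/10$, the same comparison gives $D\ge0.9\theta$. If $\theta>\eta/10$, then

$$D\ge\operatorname{dev}(z)-\operatorname{dev}(Y)\ge\theta P_k\Big(\frac1{4k}-\frac{20}{Q_k}\Big)\ge\theta.$$

This proves (c).

After line 4, we have $\operatorname{dev}(z)\le2\theta P_{k-1}$. For any pair, (8) and (10) show that the distance tested in line 5 is $D+o(\theta+D)$, where again $D=\|Y-z\|$. This proves (d).

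In line 6, the firm labels of the base have margin $8\theta$ for $Y$, and $\operatorname{dev}(Y)\le2\theta P_{k-1}+2\theta$. By (9), the first threshold of the new run is $o(\theta)$. So (a) holds for that run, and (9) yields (G). Since $\operatorname{dev}(Y)$ decreases over the rounds, the returned record has $\operatorname{dev}(z)\le2\theta P_{k-1}+4\theta\le3\theta P_{k-1}$. ∎

**Lemma 5** *Under (2), a cell problem with $m$ items, whose closed runs are given as affine maps, is solved exactly in $O(m)$ expected operations.*

*Proof.* We define *effective* calls recursively. The calls made by the rounds at the root are effective. So are the calls made in line 4 of an effective visit. If an effective visit accepts a guess, then all calls made by the rounds of that guess, up to the end of this resumption, are effective.

Induction from the root shows that the effective calls at a vertex form a sequence in which each receives the record returned by its predecessor. Moreover, the target of an effective call satisfies

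$$\|z-z^\circ\|\le\theta/4. \tag{11}$$

Indeed, for an accepted guess, Lemma 4(c) gives $\|Y-z^\circ\|\le\eta/5+\eta/40$, and all its rounds have thresholds at least $\eta$.

Fix a vertex of height $1\le k<H$, and let $\theta_1,\theta_2,\dots$ be the thresholds of its effective visits. By Lemma 4(b) and (11), the record entering visit $j\ge2$ satisfies

$$\theta_jP_k/(5k)\le\operatorname{dev}(z^\circ)\le4\theta_{j-1}P_{k-1}. \tag{12}$$

Hence $\theta_j\le\theta_{j-1}/Q_k$. By (5), any range of ratio $n^{O(1)}$ contains $O(k^2)$ of these thresholds.

*Rejected guesses.* Suppose that the guess made in visit $j$ is rejected in visit $j+1$. Lemma 4 and (11) give

$$\theta_{j+1}/2\le\|Y-z^\circ\|\le3\theta_j.$$

The middle quantity depends only on the pins. So each pair of sampled items occurs for at most two values of $j$. Counting also the last guess, effective visits make $O(d_k^{10})$ guesses that no effective visit accepts.

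*Visits after exhaustion.* For the record in (12), let $\nu$ be the largest $|z_i^\circ|$ over its visible undecided items and pins. Clearly $\nu\le\operatorname{dev}(z^\circ)$. Each end mark lies on a model trajectory vanishing at two visible pins. Since $z^\circ$ agrees with the firm labels, Lemma 3 applies to the difference between this trajectory and $z^\circ$, with $e=\nu$ and $\rho=\operatorname{dev}(z^\circ)$. We obtain

$$\operatorname{dev}(z^\circ)=O(n^C\nu+\varepsilon\operatorname{dev}(z^\circ)),$$

so $\operatorname{dev}(z^\circ)=O(n^C\nu)$. Thus visit $j$ has a *witness*, an item $i$ with

$$n^{-O(1)}\theta_j\le|z_i^\circ|\le n^{O(1)}\theta_{j-1}.$$

An item can witness only $O(k^2)$ visits of this vertex. In particular, there are finitely many effective visits.

Let $\tau$ be the second smallest $|z_i^\circ|$ in the sample, with $\tau=\infty$ for a vertex with one item. Let $X$ count the items of the vertex with $|z_i^\circ|<\tau$. Uniform sampling gives $\mathrm{E}X=O(1+N_k/d_k^5)$.

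If a visit sets the flag, then Lemma 4(d) and (11) give $\|Y-z^\circ\|\ge\theta/4$ for all sampled pairs. Applying Lemma 3 to the pair with the smallest moduli, we get $\theta=O(n^C\tau)$. After $O(k^2)$ further visits, all witnesses have modulus below $\tau$. The number of effective visits after exhaustion is therefore $O(k^2(1+X))$.

*Total cost.* Every round with $\rho>0$ makes a call that passes line 1. We charge the overhead of the round to this call. Since $d_{k+1}\le d_k^4$ for $k\ge1$, a visit at height $k$ has own cost $O(d_k^4)$ after exhaustion, and at most $Ad_k^{11}$ otherwise. Effective calls label each leaf at most once. It follows also that the algorithm terminates. Let $T$ be its number of steps.

Initialization, effective leaf labeling and the last round cost $O(m)$. Every other step is either charged to an effective visit, or lies in the initial run of a guess that was made by an effective visit and accepted by none. Such a run costs $O(B_k)$.

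An accepted guess has $\eta>0$, so it used its full budget. These budgets are spent on disjoint sets of steps at a given height. Hence at most $T/B_k$ guesses of height $k$ are accepted by effective visits. There are $O(m/N_k)$ vertices at this height. Therefore

$$T\le O(m)+T\sum_k\frac1{d_k}+\sum_kO\Big(\frac m{N_k}d_k^{22}\Big)+\sum_{\text{vertices}}O\big(k^2d_k^4(1+X)\big).$$

Here $\sum_k1/d_k<0.6$ and $N_k\ge2^{k^3/3}$. The last sum has expectation

$$O\Big(m\sum_kk^2\big(d_k^4/N_k+1/d_k\big)\Big).$$

All these series converge, so $\mathrm{E}T=O(m)$. ∎

## 5 LSMR algorithm

We now combine the cells into an algorithm for (3), called LSMR (linear-time SMR).

It maintains a *reference* $Z$ with $Z_0=Z_n=0$, whose restriction to each cell is a trajectory. A cell left with one open node shrinks to that node, and a cell with none is removed. All nodes outside the current cells are closed. On them, $Z$ is defined implicitly by the linear equations (3), using one affine map for each gap.

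The residual $r_i=f_i(Z_i)-JZ_i$ is thus supported on the end nodes of the cells. The error $u^*=z^*-Z$ satisfies

$$Ju_i^*=\psi_i(u_i^*)+r_i,\qquad\psi_i(t)=f_i(Z_i+t)-f_i(Z_i). \tag{13}$$

Each $\psi_i$ is non-decreasing and vanishes at zero. At a closed node it is linear and does not depend on $Z$.

We shall solve (13) approximately on a small grid. For a set $S$ of nodes, call a dyadic interval $I$ *admissible* if

$$K|I|\le\max\{n^{-C},\ \operatorname{dist}(I,S\cup\{0,1\})\}.$$

The maximal admissible intervals form a partition $\mathcal P(S)$ of size $O((|S|+1)K\log n)$. Let $E$ contain all past and present end nodes of cells. We call the members of $\mathcal P(E)$ *elementary intervals*. Each cell meets $O(K\log n)$ of them, and no elementary interval contains nodes of two cells.

An interval $I$ has two *shape functions* $\phi$, which are affine and equal to one at one end and zero at the other. For each elementary interval and each shape function, consider the sum $\sum_{s_i\in I}\phi(s_i)\psi_i$. Keep the contribution of the closed nodes exactly. Omit the open nodes with $\phi(s_i)c_i<n^{-3}$. Replace the remaining terms by a *sketch*, as follows.

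**Lemma 6** *Let $\Psi(t)=\sum_{i=1}^m\alpha_i\big((t-b_i)^+-(-b_i)^+\big)$, where $m\le n$ and $n^{-3}\le\alpha_i\le n^2$. In $O(m+K^{12})$ operations one can construct a continuous non-decreasing function $\tilde\Psi$ with $O(K^{11})$ linear pieces such that, with probability at least $1-n^{-5}$,*

$$\Psi(t-|t|/K)\le\tilde\Psi(t)\le\Psi(t+|t|/K)\qquad\text{for all }t. \tag{14}$$

*Proof.* We first approximate the slope $F(t)=\sum_{b_i\le t}\alpha_i$. Split the terms into $O(1)$ classes, within which the weights differ by a factor of at most $K$. In each class, keep the $K$ terms with the smallest $b_i$. By linear-time selection [3], divide the others into $O(1)$ groups with ranks in $(K^j,K^{j+1}]$, $j\ge1$. Estimate the contribution of each group to $F$ from $K^{11}$ independent uniform draws.

Hoeffding's inequality [8] states that the mean of $M$ independent variables in $[0,1]$ deviates from its expectation by more than $\xi$ with probability at most $2e^{-2M\xi^2}$. Take $\xi=K^{-5}$ and use a union bound over the breakpoints. With the required probability, the error for each group is at most $K^{-5}K^{j+1}\alpha_{\max}$ for all $t$, where $\alpha_{\max}$ is the largest weight in its class.

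This error is zero to the left of the group. Elsewhere, $F(t)\ge K^{j-1}\alpha_{\max}$. So the resulting non-decreasing step function satisfies $\tilde F=(1+O(K^{-3}))F$ everywhere.

Choose as *anchors* the points $0$, $\min b_i$, $\max b_i$ and the points where the positive values of $\tilde F$ cross a power of $K$. There are $O(1)$ anchors. Evaluate $\Psi$ exactly at them. Outside $[\min b_i,\max b_i]$, put $\tilde\Psi=\Psi$. Between consecutive anchors in this interval, take $\tilde\Psi'$ proportional to $\tilde F$, so that $\tilde\Psi=\Psi$ at both anchors.

On such a subinterval, $\tilde\Psi'=(1+O(K^{-3}))F$, and $F$ varies by a factor of at most $2K$. Integration from the anchor nearer to zero gives $|\tilde\Psi(t)-\Psi(t)|=O(K^{-3})|t|\sup F$, with the supremum taken between the anchors. Also $\tilde\Psi(t)=\Psi(t')$ for some $t'$ in the same subinterval. Hence $|t'-t|=O(K^{-2})|t|$, which implies (14). ∎

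A shape function of a dyadic ancestor is, on each elementary interval, a non-negative combination of the two elementary shape functions. For every ancestor, we store the corresponding combinations of sketches and linear terms. Each combination is kept as a balanced tree of breakpoints with partial sums, and can be evaluated in $O(\log n)$ operations.

An elementary interval has $O(\log n)$ ancestors. So changing the reference of a cell with $m$ open nodes, and closing some of them, costs

$$O(m+K^{15}). \tag{15}$$

A cell shrinks at most once. Its new end node then subdivides only elementary intervals within its former span, whose linear terms are found by one additional scan of the cell.

Given $S\subseteq E$ and $\theta>0$, the *coarse problem* is defined on the grid of $\mathcal P(S)$. Let $\phi_p$ be the hat function at a grid point $p$, and let $\tilde\Psi_p$ be the stored approximation to $\sum_i\phi_p(s_i)\psi_i$. Let $g_p$ interpolate $\tilde\Psi_p$ linearly with mesh $\theta/K$ on $[-3\theta,3\theta]$, and be constant outside this range. The coarse problem is

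$$J\tilde u_p=g_p(\tilde u_p)+\sum_{i\in S}\phi_p(s_i)r_i,\qquad\tilde u(0)=\tilde u(1)=0. \tag{16}$$

By Lemma 2, it is formed and solved in $O((|S|+1)K^3)$ operations.

**Algorithm 3.** LSMR

> **input** $a,w,\mu$ satisfying (2)
> form the cells, and let $Z$ on each be the trajectory with zero end values
> set $\theta\leftarrow\infty$
> **while** $r\ne0$ **do**
> &emsp; set $\theta\leftarrow\min\{\theta,\sum|r_i|\}$, $\ \eta\leftarrow20\theta/K$ and $S\leftarrow\{i:|r_i|\ge\theta/(nK)\}$
> &emsp; find $\tilde u$ that solves (16)
> &emsp; **for** each cell with $|\tilde u|>2\eta$ at an end node, *update* it:
> &emsp;&emsp; find the trajectory $Z'$ with the end values of $Z+\tilde u$
> &emsp;&emsp; close each open node with $|Z_i'|>\eta$, according to the sign of $Z_i'$
> &emsp;&emsp; **if** at most one open node remains **then**
> &emsp;&emsp;&emsp; remove the cell, or shrink it to that node with reference zero
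> &emsp;&emsp; **else**
> &emsp;&emsp;&emsp; find the trajectory $G$ vanishing at a uniformly random pair of open nodes
> &emsp;&emsp;&emsp; take $G$ as the reference if $|G-Z'|\le2\eta$ at both ends, and $Z'$ otherwise
> &emsp; set $\theta\leftarrow3\eta$
> **end while**
> **return** $Z$

The trajectories are found by the algorithm of section 3. The residuals are kept in a heap, together with the sum of their moduli. The end nodes are kept in a search tree. Since $\tilde u$ is piecewise linear, the cells to be updated are found by $O(1)$ range searches per piece.

## 6 Complexity of LSMR

The next lemma shows that the errors of the sketches do not accumulate along the chain. The reason is that (14) perturbs arguments, which Lemma 1 controls in the maximum norm.

**Lemma 7** *If all sketches satisfy (14) and $\|u^*\|\le\theta$, then the solution of (16) in Algorithm 3 satisfies $\|\tilde u-u^*\|\le20\theta/K$.*

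*Proof.* Let $u$ solve (13), with zero end values, after the residuals outside $S$ have been deleted. By Lemma 1, $\|u-u^*\|\le\theta/K$. In particular, $\|u\|\le2\theta$.

At a node outside $S$, we have $u_iJu_i\ge0$, and $Ju_i=0$ if $u_i=0$. Thus $u^+$ and $(-u)^+$ are convex between consecutive points of $S\cup\{0,1\}$. Their values lie in $[0,2\theta]$, so

$$|u'(s)|\le2\theta/\operatorname{dist}(s,S\cup\{0,1\}).$$

Also $|u'|\le4\theta n^C$ everywhere. Hence $u$ varies by at most $4\theta/K$ on each admissible interval.

Let $\bar u$ interpolate $u$ on the coarse grid. Summation by parts gives

$$J\bar u_p=\sum_i\phi_p(s_i)Ju_i=\sum_i\phi_p(s_i)\psi_i(u_i)+\sum_{i\in S}\phi_p(s_i)r_i.$$

The terms omitted before sketching contribute at most $2n\cdot n^{-3}\cdot2\theta\le\theta/K$ in total modulus over all $p$.

In the remaining terms, $|u_i-\bar u_p|\le4\theta/K$. Passing to the sketches changes the argument by at most $3\theta/K$, by (14). Interpolation changes it by at most $\theta/K$. By monotonicity, the sum of these terms lies between $g_p(\bar u_p-8\theta/K)$ and $g_p(\bar u_p+8\theta/K)$.

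Lemma 1 now gives $\|\tilde u-\bar u\|\le9\theta/K$. Adding $\|\bar u-u\|\le4\theta/K$ and $\|u-u^*\|\le\theta/K$ completes the proof. ∎

To protect against an inaccurate sketch, we stop LSMR after $n^2$ steps or at an undefined operation, and we check any returned vector in the original equations (3). If no solution has been obtained, we use Lemma 2.

**Theorem 8** *Fix $C,\delta>0$. For all positive weights and penalties satisfying (2), and for every $a\in R^n$, the protected LSMR algorithm yields the exact solution of (1). Its expected number of operations is $O(n)$.*

*Proof.* The final check guarantees correctness. We first bound the work done before any sketch violates (14).

The inequality $\|u^*\|\le\theta$ is maintained. Indeed, Lemma 1 gives $\|u^*\|\le\sum|r_i|$. By Lemma 7 and the maximum principle, $Z'$ is within $\eta$ of $z^*$. So nodes are closed correctly, and an update closes every node of its cell with $|z_i^*|>2\eta$. After the updates, the error is at most $3\eta$ at all end nodes, and hence everywhere. Note that $\theta$ falls by a factor of at least $K/60$ per iteration. Also, a cell is updated only if its reference has error greater than $\eta$.

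Consider an update that leaves $m\ge2$ open nodes. Put $j=\max\{2,\lceil m/2\rceil\}$, and let $\tau$ be the $j$th smallest $|z_i^*|$ among them. With probability at least $j(j-1)/(m(m-1))\ge1/6$, both chosen nodes have modulus at most $\tau$. Lemma 3 then gives $\|G-z^*\|=O(n^C\tau)$ on the cell.

If $G$ is not taken as the reference, its error already exceeds $\eta$. If it is taken, the cell is next updated only when its error exceeds the current $\eta$. In either case, $\eta=O(n^C\tau)$ at the next update, if there is one. After $O(1)$ more updates we have $2\eta<\tau$, and at most $j-1\le m/2$ nodes remain open.

The random pairs are drawn afresh. Therefore an expected $O(1)$ updates halve the number of open nodes in a cell, unless its updates cease first. A one-node cell is removed by its first update. It follows that each cell has $O(\log n)$ updates in expectation. The expected sum of its numbers of open nodes over these updates is proportional to its initial size. By Lemma 5 and (15), initialization and all updates have expected cost $O(n+RK^{15}\log n)$.

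It remains to count the work on the coarse problems. The set $S$ is nonempty, because $\theta\le\sum|r_i|$. By (13),

$$|r_i|\le(4n^C+n^2)\max\{|u_{i-1}^*|,|u_i^*|,|u_{i+1}^*|\}.$$

Let $i\in S$. By the maximum principle on the gaps, the cell of $i$ or an adjacent cell has a reference whose error lies between $n^{-O(1)}\theta$ and $\theta$. Charge $i$ to this reference. The error of a given reference is fixed, so it is charged in $O(1)$ iterations, and $O(1)$ times in each. Thus the expected sum of $|S|$ over all iterations is $O(R\log n)$.

By (4), the expected total is

$$O(n+RK^{15}\log n)=O(n+n^{1-\delta/2}K^{17})=O(n).$$

An inaccurate sketch occurs within $n^2$ steps with probability at most $n^{-3}$. By Markov's inequality, the step limit is reached without such a sketch with probability $O(1/n)$. These two events, including the use of Lemma 2, add $O(\log n)$ to the expected cost. ∎

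The order $n$ is optimal, since the input must be read.

## 7 Lower bound for prefixes

Let $y_k$ be the last fitted value in problem (1) restricted to the first $k$ observations. For the MR problem, the PAV algorithm produces all these values in linear time. For the SMR problem, dynamic programming also produces them. The next result shows that any algorithm with this property is superlinear. A related obstruction for total variation with piecewise linear losses is given in [10].

**Theorem 9** *Fix any positive weights and penalties. In the model of section 1, a randomized algorithm that always returns $y_1,\dots,y_n$ exactly makes at least $\log_3n!$ expected comparisons on some $a\in R^n$.*

*Proof.* Start with $x_1=t$ and $z_0=0$, and use the recursion

$$z_k=z_{k-1}+w_k(x_k-a_k),\qquad x_{k+1}=x_k+z_k^+/\mu_k.$$

The function $z_k(t)$ increases strictly and has a unique root $\tau_k$, which depends continuously on $a$. The choice $t=\tau_k$ solves the $k$th prefix problem. Its set of inactive constraints is $D_k=\{i<k:\tau_i<\tau_k\}$.

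Given $a_1,\dots,a_{k-1}$, any value of $\tau_k$ can be obtained by choosing $a_k$. Hence each of the $n!$ strict orderings of the roots occurs on a nonempty open set of data. On this set, $a\mapsto(y_1,\dots,y_n)$ is linear.

These linear maps are distinct. To see this, pool the blocks determined by $D_k$. Let $w'_b$ be their weights, $\mu'_b$ the penalties between them, and $M$ the symmetric tridiagonal matrix of their stationarity equations. The coefficient of $w_ia_i$ in $y_k$ is $\gamma_b$, where $b$ is the block of $i$ and $M\gamma=(0,\dots,0,1)^T$. Summing the equations gives

$$\mu'_b(\gamma_{b+1}-\gamma_b)=\sum_{j\le b}w'_j\gamma_j,\qquad\sum_jw'_j\gamma_j=1.$$

So $\gamma$ is positive and strictly increasing, and the coefficients determine $D_k$. The sets $D_1,\dots,D_n$ in turn determine the ordering.

The algorithm has countably many finite computation paths, each returning a rational map of $a$. In each of the $n!$ open sets, choose a point at which none of these rational maps agrees with the corresponding linear map, unless they agree identically. For any fixed random draws, these $n!$ points follow distinct paths. A comparison has at most three outcomes, so the average number of comparisons over these points is at least $\log_3n!$. Taking expectations proves the theorem. ∎

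## 8 Conclusions

Under condition (2), the SMR problem has the same order of arithmetic complexity as the MR problem, in expectation and for arbitrary responses. This includes the finite-difference penalties used in the experiments of [4]. Theorem 9 shows that the linear bound cannot be reached by solving the prefix problems one after another.

Our proof does not cover arbitrary weights and penalties. When $\kappa$ is of order $n^2$, the cells are too small to pay for their sketches. Whether linear complexity is possible in that case remains open, as does a deterministic version of Theorem 8. We have not implemented LSMR, and a practical method with the same guarantee would need much smaller constants and control of rounding errors.
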